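# The Exact Price of Sparsity in Incremental Feature Spaces Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online classifiers for streams with growing feature spaces commonly keep only a fraction $B$ of their weights. We determine what this costs. On data with Euclidean margin $\gamma$ in $d$ dimensions, the best linear classifier with $Bd$ nonzero weights has worst-case error $e^{-dI(B,\gamma)}$, up to factors polynomial in $d$, where $I$ is an explicit difference of two entropies. This yields a sharp threshold for trapezoidal streams. Let $I_*=I(B,\gamma/\sqrt{1-\gamma^2})$, and suppose the dimension grows like $c\ln t$. The minimax expected number of mistakes is bounded if $cI_*>1$, and otherwise its growth exponent is exactly $1-cI_*$. The threshold is attained by a learner that reads at most a fraction $B$ of each instance and requests any fixed fraction of the labels. We also find, with the leading constant, how many features are needed to separate $n$ points with margin $\gamma$.

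**Additional Key Words and Phrases:** incremental feature spaces, feature selection, margin, mistake bounds, label scarcity

## 1 INTRODUCTION

A monitoring system that keeps acquiring sensors produces a trapezoidal data stream, whose instances have more and more features [2]. Labeling every instance is expensive, and so is consulting every sensor. The FLLS algorithms of Gu, Qian and Hou [1] address both costs. They query labels selectively, and after each update they keep only the largest fraction $B$ of the weights.

The mistake bounds stated in [1] do not involve $B$, which would mean that sparsity is free. Section 5 shows that these bounds fail. Two questions then arise. How accurate can a sparse classifier be when the data are separated by a dense one? And when can a learner with a sparse model and scarce labels make a bounded number of mistakes?

Both answers depend on one function. Let $H$ be the binary entropy in nats. For $0<\gamma<1$ and $0\le B<1-\gamma^2$, define

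$$
I(B,\gamma)=H(B)-H(a),\qquad\text{where } a\in[0,\tfrac12)\text{ solves }\ a(1-a)=B-\frac{B^2}{1-\gamma^2}. \tag{1}
$$

Our contributions are as follows.

1. **The exact exponent of sparse classification.** The worst-case error of the best $k$-sparse classifier is $e^{-dI(k/d,\gamma)}$ up to polynomial factors in $d$, uniformly in $k$ and $\gamma$ (Theorem 1). When the dimension is unrestricted, it is $\Theta(\min\{1,1/(\gamma^2k)\})$ for $\gamma\le1/4$ (Theorem 2).

2. **The number of features needed for separation.** For fixed $\gamma$ and $\ln d\ll\ln n\ll d$, separating $n$ points with margin $\gamma$ takes, in the worst case,
$$
(1+o(1))\,\frac{\sqrt{1-\gamma^2}}{\gamma}\sqrt{\frac{2\,d\ln n}{\ln(d/\ln n)}} \tag{2}
$$
of the $d$ features (Corollary 1).

3. **A sharp threshold for feature growth.** We give a sparse online learner with a noise-tolerant mistake bound (Theorem 3). We then determine the minimax mistake exponent for every unbounded growth schedule (Theorem 4). Under a proportional budget, growth helps: bounded mistakes become possible at an explicit logarithmic rate of growth.

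Section 2 reviews earlier work, and Section 3 describes the algorithms. Section 4 contains the proofs. Section 5 compares the results with magnitude truncation, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Online Learning with Few Features or Labels

Projection followed by magnitude truncation was used for online feature selection by Wang et al. [3] and carried over to trapezoidal streams in [2, 1]. Without truncation, these streams reduce to ordinary ones by zero padding, so the Perceptron bound [4] and its selective sampling versions [5] apply.

Learning from a random subset of each instance's attributes is studied in [6], and our update uses that device. Online sparse regression [7, 8] also limits the features used for prediction, but it measures regret against the best *sparse* predictor. Our comparator is dense, so the gap between sparse and dense predictors is the main issue.

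### 2.2 Sparse Approximation of Linear Classifiers

Random projection preserves separability with $O(\gamma^{-2}\ln n)$ new features [9], but these are combinations of all the original ones. For selecting original features, Shalev-Shwartz, Srebro and Zhang [10] give sparsity bounds that scale with $\|u\|_1^2$, which can equal $d$ for a unit vector $u$. Paul, Magdon-Ismail and Drineas [11] preserve the margin with a number of features proportional to the rank or to the number of support vectors. In our worst case, neither bound discards any feature.

Sampling coordinates by squared magnitude estimates inner products with variance $O(1/k)$ [12, 13]. This gives the upper bound in Theorem 2, which is not new. Second-moment guarantees for sparsification are also studied in [14, 15].

Importance sampling with standard concentration inequalities gives some exponential decay in $d$, and the Kearns–Saul constant [16] appears in the small-margin limit of (1). To our knowledge, the exact exponent, the matching lower bounds and the growth threshold are new. Our proofs borrow conditional Poisson sampling [17], Csiszár's conditioning argument [18] and Katona's cyclic averaging [19].

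## 3 OUR PROPOSED APPROACH

### 3.1 Notations

Norms are Euclidean unless indicated, and shorter vectors are padded with zeros. Examples $(x,y)$ satisfy $\|x\|\le1$ and $y\in\{-1,+1\}$. A set, stream or distribution of examples is **$\gamma$-separable** if some unit vector $u$ satisfies $y\,u\cdot x\ge\gamma$ on all of them. A classifier $w$ errs on $(x,y)$ if $y\,w\cdot x\le0$. Define

$$
\operatorname{err}(d,k,\gamma)=\sup_{\mathcal D}\ \inf_{\|w\|_0\le k}\ \Pr_{(x,y)\sim\mathcal D}[\,y\,w\cdot x\le0\,],
$$

where $\mathcal D$ ranges over $\gamma$-separable distributions in dimension $d$.

In the online problem, the stream is fixed in advance, with $x_t\in\mathbb R^{d_t}$ and $1\le d_1\le d_2\le\cdots$. The learner knows $d_t$ and chooses $w_t$, possibly at random, before seeing $x_t$. We write $F_t$ for the indicator that $w_t$ errs on $(x_t,y_t)$.

Define $g:[0,\frac14]\to\mathbb R$ by $g(a(1-a))=H(a)$. For the margin parameter $\gamma$ under discussion, put $s=1/(1-\gamma^2)$. Then
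$$
I(p,\gamma)=g(p-p^2)-g(p-sp^2).
$$
For $\sigma\ge1$ and $0<p<1/\sigma$, let $\psi_\sigma(p)=p^2g'(p-\sigma p^2)$.

### 3.2 The Proposed Algorithm

The learner maintains an auxiliary vector $v_t$ and predicts with a random sparse version of it. It reads additional features only after a queried mistake. Unless stated otherwise, $\mathcal K$ is the unit ball.

**Algorithm 1.** The inputs are $0<\gamma'<\gamma<1$, rates $\eta,\pi\in(0,1]$, and integer budgets $k_t\ge1$. Set $\Delta=\gamma-\gamma'$ and $v_1=0$. At round $t$:

1. Draw $w_t=\mathrm{Sparsify}(v_t,k_t,\gamma')$ and predict $\operatorname{sign}(w_t\cdot x_t)$.
2. Query $y_t$ with any probability in $[\pi,1]$. This probability may depend on the past and on $w_t\cdot x_t$.
3. If the query reveals a mistake, read a uniformly random set $A_t$ of $\lceil\eta d_t\rceil$ coordinates. Let $\tilde x_t$ equal $(d_t/|A_t|)x_t$ on $A_t$ and zero elsewhere. Let $v_{t+1}$ be the projection of $v_t+\eta\Delta\,y_t\tilde x_t$ onto $\mathcal K\cap\mathbb R^{d_t}$.
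4. Otherwise set $v_{t+1}=v_t$.

### 3.3 The Sparsity Strategy

The sparsifier uses two families of probabilities. The $p_i$ scale the retained weights, and the $r_i$ select them.

**Algorithm 2: $\mathrm{Sparsify}(v,k,\gamma)$.** Let $n=\|v\|_0$, and let $i$ range over the support of $v$.

1. If $k\ge(1-\gamma^2)n$, keep the $\min\{k,n\}$ entries of largest magnitude and return the result.
2. Find $\lambda>0$ such that the numbers $p_i=\psi_s^{-1}(\lambda v_i^2)$ sum to $k$. Put $\theta_i=g'(p_i-sp_i^2)=\lambda v_i^2/p_i^2$.
3. Find $b\in\mathbb R$ such that the numbers $r_i\in(0,1)$ defined by
$$
\ln\frac{r_i}{1-r_i}=b-\theta_i(1-2sp_i) \tag{3}
$$
sum to $k$.
4. Draw independent $\xi_i\sim\mathrm{Bernoulli}(r_i)$, repeating the whole draw until $\sum_i\xi_i=k$.
5. Return $w=w(\xi)$, where $w_i=\xi_iv_i/(sp_i)$.

By Lemma 1(b) below, the sum in step 2 increases continuously from $0$ to $n/s>k$. The sum in step 3 increases continuously from $0$ to $n$. Hence $\lambda$ and $b$ exist and can be located by bisection. The analysis assumes exact arithmetic.

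## 4 THEORETICAL ANALYSIS

Three lemmas support the four theorems. The first describes $I$, the second analyzes the sparsifier, and the third constructs hard data.

**Lemma 1.**

- (a) *The function $g$ is concave.*
- (b) *For $\sigma\ge1$, $\psi_\sigma$ is an increasing bijection from $(0,1/\sigma)$ onto $(0,\infty)$.*
- (c) *The function $I$ is continuous, convex in its first argument, zero at $B=0$, and positive for $B>0$.*
- (d) *For fixed $\gamma$, we have $I(B,\gamma)\sim\frac{\gamma^2}{1-\gamma^2}B^2\ln\frac1B$ as $B\to0$.*

*Proof.* For $\nu=a(1-a)$ with $0<a<\frac12$, the chain rule and partial fractions give
$$
g'(\nu)=\frac{\ln((1-a)/a)}{1-2a}=\int_0^\infty\frac{dz}{z^2+z+\nu}.
$$
This decreases in $\nu$, which proves (a). It also shows that $g'(\nu)\sim\ln(1/\nu)$ as $\nu\to0$. Next,
$$
\psi_\sigma(p)=\int_0^\infty\frac{p^2}{z^2+z+p-\sigma p^2}\,dz .
$$
The map $(p,y)\mapsto p^2/y$ is jointly convex and nonincreasing in $y>0$. The denominator above is positive and concave in $p$, so $\psi_\sigma$ is convex. It is positive, tends to $0$ as $p\to0$, and tends to $\infty$ as $p\to1/\sigma$. This proves (b).

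Finally, $I(p,\gamma)=\int_1^s\psi_\sigma(p)\,d\sigma$. Together with the continuity of $g$ and the asymptotics of $g'$, this gives (c) and (d). □

Define
$$
\varepsilon(d,k,\gamma)=\begin{cases}2\sqrt d\;e^{-dI(k/d,\gamma)}&\text{if }k<(1-\gamma^2)d,\\ 0&\text{otherwise.}\end{cases}
$$

**Lemma 2.** *Let $v\in\mathbb R^d$, $k\ge1$ and $w=\mathrm{Sparsify}(v,k,\gamma)$. Then $\|w\|_0\le k$, and every fixed $z$ with $\|z\|\le1$ satisfies*
$$
\Pr\big[(v-w)\cdot z>\gamma\|v\|\big]\le\varepsilon(d,k,\gamma).
$$

*Proof.* The case $v=0$ is trivial, so by scaling assume $\|v\|=1$. If step 1 applies, then $\|v-w\|^2\le\max\{0,1-k/n\}\le\gamma^2$, and the event is empty.

Otherwise $k<(1-\gamma^2)d$. Let $P$ be the law of one independent draw in step 4, and let
$$
\Omega=\Big\{\xi:\ \sum_i\xi_i=k,\ \ (v-w(\xi))\cdot z>\gamma\Big\}.
$$
We may assume $P(\Omega)>0$. Put $q=\mathbb E_P[\xi\mid\Omega]$, and write $\mathrm{kl}$ for the relative entropy of Bernoulli laws. Subadditivity of entropy gives
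$$
-\ln P(\Omega)=\mathrm{KL}\big(P(\cdot\mid\Omega)\,\|\,P\big)\ge\sum_i\mathrm{kl}(q_i\|r_i). \tag{4}
$$

Both conditions defining $\Omega$ are preserved by averaging. Hence $\sum_iq_i=k$ and $\|v-w(q)\|\ge\gamma$. Using $\theta_ip_i^2=\lambda v_i^2$ and $s^2\gamma^2=s(s-1)$, we obtain
$$
\sum_i\theta_i(q_i-sp_i)^2=\lambda s^2\|w(q)-v\|^2\ge s(s-1)\sum_i\theta_ip_i^2. \tag{5}
$$

Now fix $i$ and drop the index. The tangent to the concave function $g$ at $p-sp^2$ gives
$$
H(q)=g(q-q^2)\le g(p-sp^2)+\theta\,(q-q^2-p+sp^2).
$$
Combining this with (3),
$$
\begin{aligned}
\mathrm{kl}(q\|r)&\ge \mathrm{kl}(q\|r)-\mathrm{kl}(p\|r)\\
&=H(p)-H(q)-(q-p)\ln\frac r{1-r}\\
&\ge I(p,\gamma)-\theta(q-q^2-p+sp^2)+\theta(1-2sp)(q-p)-b(q-p)\\
&=I(p,\gamma)+\theta\big[(q-sp)^2-s(s-1)p^2\big]-b(q-p).
\end{aligned}
$$
Sum over $i$. The middle terms have a nonnegative sum by (5), and the last terms cancel. Set $p_i=0$ outside the support of $v$. Then (4) and Jensen's inequality give
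$$
-\ln P(\Omega)\ge\sum_{i=1}^dI(p_i,\gamma)\ge d\,I(k/d,\gamma). \tag{6}
$$

It remains to account for the conditioning in step 4. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode [20]. So $P_0=P(\sum_i\xi_i=k)$ is the largest point mass of the sum.

Add an independent uniform variable on $[0,1]$ to the sum. The result has density at most $P_0$, and therefore variance at least $1/(12P_0^2)$. Its variance is also at most $d/4+1/12$. Hence $P_0\ge(1+3d)^{-1/2}\ge1/(2\sqrt d)$. The required probability is $P(\Omega)/P_0$, so (6) completes the proof. □

In particular, step 4 needs at most $2\sqrt d$ draws in expectation. The next lemma shows that no other choice of supports and weights has a better exponent.

**Lemma 3.** *Let $1\le k<(1-\gamma^2)d$ and $u=\mathbf 1/\sqrt d$. There is a finite set of unit vectors $x$ with $u\cdot x=\gamma$ such that, for $x$ uniform on this set, every $w$ with $\|w\|_0\le k$ satisfies*
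$$
\Pr[w\cdot x\le0]\ge\frac{e^{-dI(k/d,\gamma)}}{8d^5}.
$$

*Proof.* **Parameters.** Let $B=k/d$, and take $a$ from (1). Since $0<a(1-a)<B(1-B)$, we have $0<a<B<1-a$. Put $\mu_0=(B-a)/(1-2a)\in(0,1)$, so that $B=\mu_0(1-a)+(1-\mu_0)a$. Define
$$
\alpha=\frac{\lfloor d\mu_0a\rfloor}{d},\quad \beta=\frac{\lfloor d(1-\mu_0)a\rfloor}{d},\quad \mu=B-\beta+\alpha,\quad j=d(B-\beta),\quad m=d\mu.
$$
The integers $j$ and $j'=d(1-B-\alpha)$ satisfy
$$
j\ge d\mu_0(1-a)>0,\qquad j'\ge d(1-\mu_0)(1-a)>0. \tag{7}
$$
Since $m=j+d\alpha$ and $d-m=j'+d\beta$, we have $1\le m\le d-1$.

Let $C=B-\beta-B\mu$. Then
$$
\frac C\mu=\frac{B-\beta}{B-\beta+\alpha}-B,\qquad \frac C{1-\mu}=B-\frac{\beta}{1-B-\alpha+\beta}.
$$
Both expressions are nonincreasing in $\alpha$ and in $\beta$. Without the rounding they would equal $1-a-B$ and $B-a$. They are therefore positive, and their product is at least $(1-a-B)(B-a)=(s-1)B^2$. Since $j/k-\mu=C/B$, it follows that
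$$
\mu\le\zeta:=\mu+\sqrt{(s-1)\mu(1-\mu)}\le j/k. \tag{8}
$$

**The data.** For a uniformly random $m$-subset $S\subset[d]$, let
$$
x_S=\gamma u-\sqrt{1-\gamma^2}\;\frac{\mathbf 1_S-\mu\mathbf 1}{\sqrt{d\mu(1-\mu)}}.
$$
The fraction is a unit vector orthogonal to $u$, so $\|x_S\|=1$ and $u\cdot x_S=\gamma$. Write $w(S)=\sum_{i\in S}w_i$ and $W=w([d])$. Then $w\cdot x_S\le0$ if and only if $w(S)\ge\zeta W$.

**Arbitrary weights.** Given $n$ real numbers, a uniformly random $l$-subset has sum at least $l/n$ times the total with probability at least $1/n$. To see this, place the numbers on a circle in random order. Each of the $n$ arcs of length $l$ is a uniform subset, and some arc reaches the average.

If $W\le0$, then by (8) the event $w(S)\ge\mu W$ forces an error. Its probability is at least $1/d$, which suffices.

If $W>0$, choose a $k$-set $K$ containing the support of $w$. Conditional on $|S\cap K|=j$, we have $w(S)\ge(j/k)W\ge\zeta W$ with probability at least $1/k$. The hypergeometric formula then gives
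$$
\Pr[w\cdot x_S\le0]\ge\frac1k\cdot\frac{\binom mj\binom{d-m}{j'}}{\binom dk}. \tag{9}
$$

**Counting.** Let $h(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y$. This function is nondecreasing and concave in each argument, with $h(0,y)=0$. For nonnegative integers $x,y$, the standard entropy estimate is
$$
\frac{e^{h(x,y)}}{x+y+1}\le\binom{x+y}{y}\le e^{h(x,y)}.
$$
Now let $x,y\ge0$ be real, and let $y'\ge y$ be an integer with $\lfloor x\rfloor+y'\le d-1$. Then
$$
h(x,y)\le h(\lfloor x\rfloor,y')+h(1,y')\le h(\lfloor x\rfloor,y')+1+\ln d,
$$
so $\binom{\lfloor x\rfloor+y'}{y'}\ge e^{h(x,y)}/(ed^2)$. By (7), this applies to both binomials in the numerator of (9):
$$
\binom mj\ge\frac{e^{d\mu_0H(a)}}{ed^2},\qquad\binom{d-m}{j'}\ge\frac{e^{d(1-\mu_0)H(a)}}{ed^2}.
$$
Since $\binom dk\le e^{dH(B)}$, $k\le d$ and $e^2<8$, the lemma follows. □

**Theorem 1.** *For all $\gamma\in(0,1)$ and all integers $1\le k<(1-\gamma^2)d$,*
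$$
\frac1{8d^5}\,e^{-dI(k/d,\gamma)}\le\operatorname{err}(d,k,\gamma)\le2\sqrt d\;e^{-dI(k/d,\gamma)}.
$$
*If $(1-\gamma^2)d<k\le d$, then $\operatorname{err}(d,k,\gamma)=0$.*

*Proof.* The lower bound is Lemma 3 with all labels equal to $+1$.

For the upper bound, let $u$ separate $\mathcal D$, and draw $w=\mathrm{Sparsify}(u,k,\gamma')$ with $\gamma'<\gamma$. An error on $(x,y)$ implies $(u-w)\cdot yx\ge\gamma>\gamma'$. By Lemma 2 and averaging, some outcome $w$ has error at most $\varepsilon(d,k,\gamma')$. Let $\gamma'\uparrow\gamma$.

If $k>(1-\gamma^2)d$, keeping the $k$ largest entries of $u$ gives $\|u-w\|<\gamma$, so $w$ never errs. □

Our lower bounds do not rely on ties or on the absence of an intercept. If $w\cdot x\le0$, the rule "predict $+1$ when $w\cdot x+b\ge0$" misclassifies $(x,+1)$ or $(-x,-1)$. Multiplying each example by a random sign therefore extends the bounds to these rules, at the cost of a factor of two.

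**Corollary 1.** *For $1\le k<(1-\gamma^2)d$, let $N(d,k,\gamma)$ be the size of the smallest $\gamma$-separable set in $\mathbb R^d$ that has no $k$-sparse separator. Then, with an absolute implied constant,*
$$
\ln N(d,k,\gamma)=d\,I(k/d,\gamma)+O(\ln d).
$$
*If $\gamma$ is fixed, $\ln n/\ln d\to\infty$ and $\ln n/d\to0$, then the least $k$ that suffices for every $\gamma$-separable set of $n$ points is given by (2).*

*Proof.* The uniform distribution on such a set shows that $1/N\le\operatorname{err}(d,k,\gamma)$. Hence $N\ge e^{dI}/(2\sqrt d)$.

Conversely, the $\epsilon$-net theorem [21] states that, for $\epsilon\le1/2$, every finite set in $\mathbb R^d$ has a subset of size $O((d/\epsilon)\ln(d/\epsilon))$ meeting every halfspace that contains at least an $\epsilon$ fraction of the set. Apply it to the set in Lemma 3 with $\epsilon=e^{-dI}/(8d^5)$. Since $I\le\ln2$, this gives $N=O(d^7e^{dI})$.

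Finally, fix $\delta\in(0,1)$, and let $k$ be the integer part of $1\pm\delta$ times the main term of (2). Lemma 1(d) gives $dI(k/d,\gamma)\sim(1\pm\delta)^2\ln n$. So eventually $N>n$ for the plus sign and $N<n$ for the minus sign. □

When $d$ is much larger than $\gamma^2k^2$, the polynomial factors in Theorem 1 dominate. A different law holds in the limit of large dimension.

**Theorem 2.** *For $0<\gamma\le1/4$ and $k\ge1$,*
$$
2^{-12}\min\Big\{1,\frac1{\gamma^2k}\Big\}\le\sup_d\operatorname{err}(d,k,\gamma)\le\min\Big\{1,\frac1{\gamma^2k}\Big\}.
$$

*Proof.* For the upper bound we use the estimator of [12]. Draw $k$ independent indices with probabilities $u_i^2$, and let $w$ be the average of the corresponding vectors $e_i/u_i$. Then $y\,w\cdot x$ has mean at least $\gamma$ and variance at most $1/k$. Apply Chebyshev's inequality and average over $\mathcal D$.

For the lower bound, put $L_0=1+12\gamma k$. Let $L=1$ with probability $1/2$, and otherwise let $L$ be uniform on $[1,L_0]$. Given $L$, draw independent $z_i$ that equal $\pm L$ with probability $1/(2L^2)$ each and equal zero otherwise. Set
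$$
x=(2\gamma\mathbf 1+z/2)/\sqrt d,\qquad y=+1.
$$
The zero classifier always errs, so consider a $k$-sparse $w$ with $\|w\|_1=1$. It errs whenever $Z=w\cdot z\le-4\gamma$.

*Case 1: $\|w\|\ge6\gamma$.* Given $L=1$, we have $\mathbb EZ^2=\|w\|^2$ and $\mathbb EZ^4\le3\|w\|^4$. The Paley–Zygmund inequality gives $Z^2\ge\|w\|^2/2\ge16\gamma^2$ with probability at least $1/12$. By symmetry, the overall error probability is at least $1/48$.

*Case 2: $\|w\|<6\gamma$.* The count $n(L)=|\{i:L|w_i|\ge6\gamma\}|$ is at most $L^2$. For independent symmetric variables $X_i$, Lévy's inequality [22] states that $\Pr[\max_i|X_i|\ge t]\le2\Pr[|\sum_iX_i|\ge t]$. Thus
$$
\Pr[Z\le-6\gamma\mid L]\ge\tfrac14\big(1-(1-L^{-2})^{n(L)}\big)\ge\frac{n(L)}{8L^2}.
$$
Since every $|w_i|<6\gamma$,
$$
\int_1^{L_0}\frac{n(L)}{L^2}\,dL=\sum_i\max\Big\{0,\frac{|w_i|}{6\gamma}-\frac1{L_0}\Big\}\ge\frac1{6\gamma}-\frac k{L_0}\ge\frac1{12\gamma}.
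$$
The error probability is therefore at least $\frac12\cdot\frac1{12\gamma k}\cdot\frac18\cdot\frac1{12\gamma}=\frac{1}{2304\gamma^2k}$.

It remains to enforce separability. Let $u=\mathbf 1/\sqrt d$. As $d\to\infty$, we have $u\cdot x\to2\gamma$ and $\|x\|^2\to4\gamma^2+\frac14\le\frac12$ in probability. Conditioning on $u\cdot x\ge\gamma$ and $\|x\|\le1$ changes every error probability by $o(1)$, uniformly in $w$. □

We now return to streams, where the separator must be learned. The next bound does not assume separability.

**Theorem 3.** *For every stream and every $u$ with $\|u\|\le1$, Algorithm 1 satisfies*
$$
\mathbb E\sum_{t=1}^TF_t\le\frac1\pi\left[\frac1{\eta\Delta^2}+\frac2\Delta\sum_{t=1}^T\big(\ell_t+\varepsilon_t\big)\right], \tag{10}
$$
*where $\ell_t=\max\{0,\gamma-y_t\,u\cdot x_t\}$ and $\varepsilon_t=\varepsilon(d_t,k_t,\gamma')$.*

*Proof.* Let $U_t$ indicate an update, and let $Z_t$ indicate that $(v_t-w_t)\cdot y_tx_t>\gamma'$. Since $\|v_t\|\le1$, Lemma 2 gives
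$$
\mathbb EZ_t\le\varepsilon_t. \tag{11}
$$
On an update round, $y_t\,v_t\cdot x_t\le\gamma'+Z_t$. If $Z_t=0$, this follows from $y_t\,w_t\cdot x_t\le0$. If $Z_t=1$, it follows from $y_t\,v_t\cdot x_t\le1$.

The restriction of $u$ to its first $d_t$ coordinates lies in $\mathcal K\cap\mathbb R^{d_t}$. So the projection does not increase the distance to that restriction, or to $u$. Over the choice of $A_t$, we have $\mathbb E\tilde x_t=x_t$ and $\mathbb E\|\tilde x_t\|^2\le1/\eta$. Consequently,
$$
\begin{aligned}
\mathbb E\|v_{t+1}-u\|^2-\mathbb E\|v_t-u\|^2
&\le\mathbb E\Big[U_t\big(2\eta\Delta\,y_t(v_t-u)\cdot x_t+\eta\Delta^2\big)\Big]\\
&\le-\eta\Delta^2\,\mathbb EU_t+2\eta\Delta(\varepsilon_t+\ell_t).
\end{aligned}
$$
Sum over $t$, and use $\|v_1-u\|\le1$ and $\mathbb EU_t\ge\pi\,\mathbb EF_t$. □

The terms $\varepsilon_t$ are summable when features arrive fast enough. To find the exact rate, fix $B$, $\gamma$ and a schedule $(d_t)$. Let $M_T$ be the minimax expected number of mistakes on $\gamma$-separable streams of length $T$, over all learners with $\|w_t\|_0\le Bd_t$. These learners may see every past instance and label in full.

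The threshold involves a margin slightly larger than $\gamma$. The reason is that the separator must spend part of its norm on the features present in the first round.

**Theorem 4.** *Let $0<\gamma<1/\sqrt2$, $\gamma_*=\gamma/\sqrt{1-\gamma^2}$, $0<B<1-\gamma_*^2$ and $I_*=I(B,\gamma_*)$. For any schedule with $d_t\to\infty$, put*
$$
c=\liminf_{t\to\infty}\frac{d_t}{\ln t}\in[0,\infty].
$$

- (a) *If $cI_*>1$, then $\sup_TM_T<\infty$.*
- (b) *If $cI_*\le1$, then $\displaystyle\limsup_{T\to\infty}\frac{\ln M_T}{\ln T}=1-cI_*$.*

*Both statements remain true if the learner may read at most $Bd_t$ features of $x_t$ in total, and receives each label independently with any fixed probability $\pi>0$.*

*Proof.* We prove the upper bound for the restricted learner and the lower bound for unrestricted ones. Put $\omega=\sqrt{1-\gamma^2}$.

**Upper bound.** Call the first $d_1$ coordinates the head, and the others the tail. Since $y_1u\cdot x_1\ge\gamma$, the head of the separator has norm at least $\gamma$. So $u$ lies in the closed convex set
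$$
\mathcal K=\{v:\ \|v\|\le1,\ \|v_{\rm tail}\|\le\omega\},
$$
which is preserved by setting coordinates to zero.

Fix $0<J<I_*$. By continuity, choose positive $\gamma'<\gamma$ and $B'<B$ with $I(B',\gamma'/\omega)>J$. Put $\eta=(B-B')/2$ and $k_t=\lfloor B'(d_t-d_1)\rfloor$. Run Algorithm 1 with this $\mathcal K$ and with
$$
w_t=\big(v_{t,\rm head},\ \mathrm{Sparsify}(v_{t,\rm tail},k_t,\gamma'/\omega)\big).
$$

There is a $t_0$, independent of the examples and of $T$, such that the following hold for all $t\ge t_0$:

- We have $k_t\ge1$.
- The number of features read is at most $d_1+k_t+\lceil\eta d_t\rceil\le Bd_t$.
- We have $\varepsilon(d_t-d_1,k_t,\gamma'/\omega)\le e^{-Jd_t}$.

Use $w_t=0$ before $t_0$, and start the algorithm at $t_0$. Since $\|v_{t,\rm tail}\|\le\omega$, Lemma 2 gives (11) with $\varepsilon_t=e^{-Jd_t}$. The rest of the proof of Theorem 3 applies unchanged, with $\ell_t=0$. Hence
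$$
\mathbb E\sum_{t\le T}F_t=O\Big(1+\sum_{t\le T}e^{-Jd_t}\Big)=O\Big(\sum_{t\le T}t^{-c'J}\Big)
$$
for every $0\le c'<c$, and for $c'=0$ if $c=0$. If $cI_*>1$, we can arrange that $c'J>1$, which proves (a). Otherwise, letting $c'\to c$ and $J\to I_*$ gives the upper bound in (b).

**Lower bound.** Here $c$ is finite. Let $T\to\infty$ along a sequence on which $d_T/\ln T\to c$. Some dimension $D\le d_T$ occurs in at least $T/d_T$ of the first $T$ rounds. Each dimension occurs only finitely often and $T/d_T\to\infty$, so $D\to\infty$.

Let $u$ have first coordinate $\gamma$, followed by $D-1$ coordinates equal to $\omega/\sqrt{D-1}$. All labels are $+1$. When $d_t\ne D$, present $x_t=e_1$. When $d_t=D$, present $x_t=(0,x)$, with $x$ drawn independently from the distribution of Lemma 3 for the parameters $(D-1,\lfloor BD\rfloor,\gamma_*)$. These parameters are admissible for large $D$. Every example has margin $\gamma$, because $\omega\gamma_*=\gamma$.

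Since $w_t$ is independent of $x_t$, Lemma 3 shows that every learner makes at least
$$
\frac T{d_T}\,e^{-(I_*+o(1))D}\ge T^{\,1-cI_*-o(1)}
$$
mistakes in expectation. Some fixed realization of the stream forces at least as many. □

**Remark on memory.** The vector $v_t$ is dense, but it can be stored compactly. Before each projection, round the coordinates independently and without bias to multiples of $\eta\Delta/\sqrt{d_t}$, and store the rounded vector. This adds at most $\eta\Delta^2/4$ to the expected squared distance per update, so (10) worsens by a factor of at most $4/3$. The stored vector has norm at most $3$ and takes $O(d_t\ln(2/(\eta\Delta)))$ bits. For fixed parameters, this is the same order as the number of bits needed to name a support of size $Bd_t$.

## 5 COMPARISONS WITH MAGNITUDE TRUNCATION

We report no experiments. An explicit stream shows why the sparsity step of [1] has to be replaced.

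Run any of the three FLLS algorithms with $d_t=2$ and $B=1/2$. At each round, some coordinate $i$ of $w_t$ is zero. Choose $y_t$ opposite to the algorithm's prediction at score zero, and present $x_t=y_te_i$. The score is zero, so the label is queried with probability one. The run is therefore deterministic, and the stream can be fixed in advance.

The algorithm errs on every round, although $u=(1,1)$ has zero hinge loss. Theorems 1–4 of [1] would each give a bound independent of $T$. The step that fails is Sub-case 2.2 of their Lemma 1, which asserts that projection and truncation do not increase the distance to the comparator.

No modification of the update can restore those bounds in full. In fixed dimension with $1\le k<(1-\gamma^2)d$, independent draws from Lemma 3 force every $k$-sparse learner to make linearly many mistakes. A deterministic learner can even be made to err on every round, by presenting the normalized indicator of $d-k$ coordinates outside its support.

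Randomization lowers the mistake rate to $e^{-dI+o(d)}$, and feature growth can then make the total finite. With $\eta=\pi=1$ and small $\gamma'$, the first two terms of (10) approach the expression $\|u/\gamma\|^2+2\sum_t\ell_t/\gamma$ of Theorem 2 in [1], for unit $u$. The term involving $\varepsilon_t$ is the missing cost of sparsity.

## 6 CONCLUSION

The entropy difference (1) determines the worst-case error of sparse linear classifiers, the number of features needed to separate a finite sample, and the rate of feature growth at which bounded mistakes become possible. The growth threshold does not change when the learner sees only part of each instance and a fixed fraction of the labels.

Our lower bounds concern linear classifiers chosen before the instance is seen. We have not determined the exponent for nonlinear rules or for rules that read features adaptively. We also leave open the exact polynomial factors in Theorem 1 and boundedness at the critical value $cI_*=1$.
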